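\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Random Assignment Under Tri-Valued Utilities:\\ Symmetric Group-Strategyproof Rules Trade Along a Single Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Assignment Under Tri-Valued Utilities}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n\ge3$ items are assigned by lottery to $n$ expected-utility agents, exactly one each. Under bi-valued utilities, a suitable version of the Hylland-Zeckhauser (HZ) rule is Pareto optimal, symmetric and group-strategyproof. We determine what remains when agents may report any utility function with at most three values. We prove that every symmetric group-strategyproof rule then has a single direction, fixed in advance, along which all lotteries differ from the uniform lottery. No efficiency, continuity or individual rationality is assumed. More generally, we characterize the symmetric, weakly group-strategyproof and non-bossy rules, except at profiles where some agent is indifferent to the rule's direction. This characterization holds for tri-valued, strict and unrestricted utilities. As a consequence, the best approximation to Pareto optimality by a symmetric group-strategyproof rule is $1$ with two values and exactly $n/2$ with three or more.
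\end{abstract}

\section{Introduction}

Group-strategyproofness requires that no set of agents can profit from coordinating their reports. It is a natural requirement when the participants know each other, as students applying for rooms do. If items are indivisible and money is not used, then treating identical agents identically also requires lotteries. This paper is about the rules that meet both requirements.

We work in the model of \citet{HyZe79}. There are $n$ agents with cardinal utilities over $n$ items, and each agent must get exactly one item. \citet{Zhou90} proved that for $n\ge3$ no rule is symmetric, strategyproof and Pareto optimal. Bi-valued utilities are an exception. \citet{BoMo04} showed that their egalitarian solution for dichotomous preferences is group-strategyproof. \citet{AzBr20} identified it with the Hylland-Zeckhauser (HZ) rule under bi-valued utilities, and asked for a better understanding of the tradeoffs between axioms. A basic question is how much of this positive result extends to richer utilities if we are willing to give up exact efficiency. For computing HZ solutions, the boundary lies between two values \citep{VaYa20} and three \citep{PSTV26}.

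The closest results on group incentives are impossibility theorems that assume efficiency. \citet{Bade16} showed that no group-strategyproof and ex-post Pareto optimal rule treats equals equally. Under further fairness conditions, \citet{Zhan19} obtained manipulations that benefit all members in the stronger sense of stochastic dominance. These theorems do not say which rules remain, and they leave room for rules that are nearly efficient. \citet{BaEh23} gave a quantitative limit for ordinal rules under different axioms (strategyproofness, envy-freeness and weak non-wastefulness).

The closest characterization is due to \citet{BaJa95}. For exchange economies with strictly convex preferences, they showed that strategyproofness, together with anonymity, non-bossiness and further conditions, forces trade in finitely many fixed proportions. Expected utility is linear, so their theorem does not apply to lotteries. Indeed, random serial dictatorship is strategyproof, anonymous and non-bossy \citep{Bade16}.

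\paragraph{Contributions}
We introduce \emph{line rules}. A line rule fixes one exchange of probabilities $\ell$ before seeing the reports. Starting from the uniform lottery, the agents who like $\ell$ buy some amount of it from the others.

Our main result (Theorem~\ref{th:main}) is that every symmetric, weakly group-strategyproof and non-bossy rule coincides with a line rule at all profiles where no agent is indifferent to $\ell$. Conversely, every line rule satisfies these axioms. The result holds on any domain that contains or approximates all tri-valued utility functions, where each agent chooses her own three values. If the domain contains these functions and the rule is group-strategyproof in the usual, stronger sense, then non-bossiness is automatic and all trades lie on the line at \emph{every} profile.

We derive several consequences for the rules covered by the theorem. Each of them is Pareto dominated by a factor arbitrarily close to $n/2$ at some profile, and this bound is tight (Theorem~\ref{th:price}). Ignoring the reports loses a factor of at most $n$. The neutral ones return the uniform lottery unless some agent is indifferent between all items. The ordinal ones, under strict preferences, reallocate at most two fixed items.

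We also complete the picture for two values. When all agents must be matched, group-strategyproofness of HZ depends on how the leftover items are distributed. It can fail for an arbitrary distribution, and we prove that it holds for the proportional one (Theorem~\ref{th:bi}).

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and $O=\{o_1,\dots,o_n\}$ the items, where $n\ge3$. A utility function is a vector in $\R^n_{\ge0}$. We write $e_j$ for the $j$th unit vector and $\one$ for the all-ones vector. An \emph{assignment} is a doubly stochastic matrix $x$. Its row $x_i$ is the lottery of agent $i$, and her utility is $u_i\cdot x_i$. For $B\subseteq O$, we write $x_i(B)$ for the sum of the entries of $x_i$ in $B$.

The \emph{trade} of agent $i$ is $t_i=x_i-\one/n$, and her \emph{gain} is $u_i\cdot t_i$. We say that she \emph{trades} if $t_i\ne0$. Trades lie in $H=\{z\in\R^n: \one\cdot z=0\}$, and they satisfy $\|t_i\|_1\le2$ and $\sum_i t_i=0$.

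A real vector is \emph{bi-valued} if it has at most two distinct entries, and \emph{tri-valued} if it has at most three. A \emph{domain} is a set $U$ of utility functions. It is \emph{rich} if every nonnegative tri-valued vector is a limit of positive multiples of members of $U$. Examples are the set of all utility functions, the tri-valued ones, the integer-valued ones, and the \emph{strict} ones (those with $n$ distinct entries).

A \emph{rule} $f$ maps each profile $u\in U^n$ to an assignment. We use the following properties.
\begin{itemize}
\item $f$ is \emph{symmetric} if agents with identical reports get identical lotteries.
\item $f$ is \emph{group-strategyproof} if no coalition can change its reports so that no member's utility falls and some member's utility rises.
\item $f$ is \emph{weakly group-strategyproof} if no nonempty coalition can change its reports so that every member's utility rises.
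\item $f$ is \emph{non-bossy} if a change in one agent's report that leaves her lottery unchanged also leaves the utilities of the others unchanged.
\end{itemize}
Our non-bossiness is slightly weaker than that of \citet{SaSo81}, which requires the others' lotteries to be unchanged. The second property is the one used by \citet{AzBr20}. It is demanding when agents can be indifferent \citep{Ehle02}, so we prove the characterization under the last two properties. By the next fact, this covers the second as well.

\begin{proposition}\label{pr:implies}
A group-strategyproof rule is weakly group-strategyproof and non-bossy.
\end{proposition}
\begin{proof}
The first assertion is immediate. Suppose that two reports of $i$ give her the same lottery but give $j$ different utilities. Then $\{i,j\}$ can manipulate at the profile that is worse for $j$. \qed
\end{proof}

We will often use two elementary facts.
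\begin{enumerate}
\item[(R1)] If $U$ is rich and a tri-valued real vector $v$ satisfies finitely many inequalities $v\cdot z>0$ with $z\in H$, then some member of $U$ satisfies them. Indeed, the inequalities survive adding a multiple of $\one$, small perturbations and positive scaling.
\item[(R2)] If $z,z'\in H$ are linearly independent, then there are $\varphi,\psi$ supported on the same two items with $\varphi\cdot z=\psi\cdot z'=1$ and $\varphi\cdot z'=\psi\cdot z=0$. Indeed, some $2\times2$ minor is nonzero. We call $\varphi,\psi$ a \emph{dual pair} for $z,z'$. All their linear combinations are tri-valued.
\end{enumerate}

\section{Solution Concepts}

The \emph{uniform rule} always gives each agent the lottery $\one/n$. We describe three other solution concepts.

\paragraph{Line rules}
Fix a nonzero $\ell\in H$ and a volume $V(A)\ge0$ for each nonempty $A\subsetneq N$. At a profile $u$, let $A=\{i: u_i\cdot\ell>0\}$. If $A$ is $\emptyset$ or $N$, nobody trades. Otherwise
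\[
t_i=\frac{V(A)}{|A|}\,\ell\quad(i\in A),\qquad t_i=-\frac{V(A)}{n-|A|}\,\ell\quad(i\notin A).
\]
The volumes must be small enough that all probabilities are nonnegative. A line rule never hands out more than two different lotteries at a profile.

\begin{proposition}\label{pr:line}
Every line rule is symmetric, weakly group-strategyproof and non-bossy.
\end{proposition}
\begin{proof}
Symmetry is clear. Truthful agents have nonnegative gains. The outcome changes only if some agent changes sides, and her true gain is then at most zero. This gives weak group-strategyproofness. If an agent changes sides and keeps her lottery, then the volume is zero both before and after. \qed
\end{proof}

\paragraph{The two-item rule}
This rule applies uniform rationing \citep{Spru91} to the exchange of $o_2$ for $o_1$. Let $P=\{i:u_{i1}>u_{i2}\}$ and $M=\{i:u_{i1}<u_{i2}\}$. Agent $i$ gets the trade $\frac{z_i}{n}(e_1-e_2)$, where $\sum_i z_i=0$ and the $z_i$ are chosen as follows.
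\begin{itemize}
\item If $|P|>n/2$, then $z_i=-1$ outside $P$, and the members of $P$ share the balance equally.
\item If $|M|>n/2$, then $z_i=1$ outside $M$, and the members of $M$ share the balance equally.
\item Otherwise $z_i=1$ on $P$ and $z_i=-1$ on $M$, and the remaining agents share the balance equally.
\end{itemize}
In the last case $\bigl||P|-|M|\bigr|\le n-|P|-|M|$. So in all cases $|z_i|\le1$, the outcome is an assignment, and all gains are nonnegative. This is a line rule, modified so that indifferent agents accommodate the others.

\begin{proposition}\label{pr:two}
The two-item rule is symmetric and group-strategyproof on every domain.
\end{proposition}
\begin{proof}
Symmetry is clear. In the third case every agent has an optimal $z_i\in[-1,1]$, so nobody can benefit from a manipulation. The other two cases are mirror images, so assume $|P|>n/2$. Only members of $P$ can benefit, and $\sum_{i\in P}z_i$ is as large as possible. If some $i\in P$ benefits, then some $j\in P$ loses, and so $z_j<z_i$ after the manipulation. Agent $j$ is outside the coalition and reports truthfully. But an agent who reports a preference for $o_1$ over $o_2$ always has a largest value of $z$, a contradiction. \qed
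\end{proof}

\begin{example}
Let $n=3$. For the utilities on the left, the two-item rule returns the assignment on the right. The HZ rule gives each agent her favourite item.
\[
u=\begin{pmatrix}2&1&0\\0&2&1\\0&1&2\end{pmatrix},\qquad
x=\begin{pmatrix}2/3&0&1/3\\1/6&1/2&1/3\\1/6&1/2&1/3\end{pmatrix}.
\]
\end{example}

\paragraph{The proportional HZ rule}
Under bi-valued utilities, let $D_i$ be the set of most preferred items of $i$. We say that $i$ \emph{likes} these items. The bottleneck decomposition of \citet{BoMo04} and \citet{KaSe06} gives every agent and every item a \emph{level} $h(\cdot)\in(0,1]$, and gives a partial assignment with the following properties.
\begin{enumerate}
\item[(E1)] Agent $i$ gets a total amount $h(i)$, made up of items in $D_i$ of level $h(i)$.
\item[(E2)] Every item in $D_i$ has level at most $h(i)$.
\item[(E3)] Every item of level less than $1$ is fully assigned.
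\end{enumerate}
The levels below $1$ are the item-to-agent ratios of the successive bottleneck sets, and all remaining agents and items have level $1$. Agents with identical reports have the same level, so we may average their bundles.

Let $\rho$ be the vector of leftover supplies, normalized to sum to $1$. (If nothing is left, $\rho$ is any lottery.) The \emph{proportional HZ rule} completes the lottery of $i$ by adding $(1-h(i))\rho$. Any completion is an HZ solution, with price $1/h(o)$ for items of level below $1$ and price $0$ for the others \citep{AzBr20}.

\section{Bi-valued Utilities: The Role of the Leftover Items}

In the model of \citet{BoMo04}, agents are never matched to partners they declare unacceptable. Here they receive leftover items, which they may secretly like. The group-strategyproofness of HZ stated by \citet{AzBr20} therefore requires a suitable completion.

\begin{example}
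Let $D_1=D_2=\{o_1,o_2\}$ and $D_3=\{o_1\}$. Every agent gets a liked item with probability $2/3$. If agents $1$ and $2$ report $\{o_1\}$, then everyone gets $1/3$ of $o_1$, and $o_2$ is left over. A completion that splits $o_2$ between agents $1$ and $2$ raises their probabilities to $5/6$.
\end{example}

\begin{theorem}\label{th:bi}
Under bi-valued utilities, the proportional HZ rule is symmetric, Pareto optimal and group-strategyproof.
\end{theorem}
\begin{proof}
Symmetry holds by construction. Let $Y$ and $O^*$ be the agents and the items of level below $1$. The agents in $Y$ like only items in $O^*$, and $\sum_{i\in Y}h(i)=|O^*|$. All other agents have their maximum utility. This proves Pareto optimality, and shows that only agents in $Y$ could benefit from a manipulation.

Let a coalition $S$ change its reports, and let $x',h',\rho'$ describe the new outcome. Suppose that $x'_i(D_i)\ge h(i)$ for all $i\in S\cap Y$. A \emph{witness} for $j\in Y\setminus S$ is an agent $i\in S\cap Y$ with $h'(i)\le h'(j)$ and $h(i)\ge h(j)$. Let $E$ consist of the agents $j\in Y\setminus S$ who have $h'(j)<1$ and no witness. Let $F=Y\setminus(S\cup E)$.

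Every $j\in F$ has $x'_j(O^*)\ge h(j)$. This is clear if $h'(j)=1$. Otherwise $j$ has a witness $i$, and
\begin{align*}
x'_j(O^*)&=h'(j)+(1-h'(j))\rho'(O^*)\\
&\ge h'(i)+(1-h'(i))\rho'(O^*)\ \ge\ x'_i(D_i)\ \ge\ h(i)\ \ge\ h(j).
\end{align*}

Let $I\subseteq O^*$ be the set of items of which some agent in $E$ gets a positive amount in the truthful partial assignment. Then $|I|\ge\sum_{j\in E}h(j)$. Take $o\in I$, and take $j\in E$ with $o\in D_j$ and $h(o)=h(j)$. By (E2), $h'(o)\le h'(j)<1$. So in $x'$ the item $o$ goes only to agents $k$ who report liking it and have $h'(k)\le h'(j)$.

Suppose that such a $k$ belongs to $Y$ and truly likes $o$. Then $h(k)\ge h(o)=h(j)$. As $j$ has no witness, $k\notin S$. A witness for $k$ would be a witness for $j$, so $k\in E$. Thus the items in $I$ contribute nothing to $x'_i(D_i)$ for $i\in S\cap Y$, and nothing to $x'_k(O^*)$ for $k\in F$. Hence
\[
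|O^*|\ \ge\ |I|+\sum_{k\in F}x'_k(O^*)+\sum_{i\in S\cap Y}x'_i(D_i)\ \ge\ \sum_{i\in Y}h(i)\ =\ |O^*|.
\]
Equality holds throughout, so no member of $S$ benefits. \qed
\end{proof}

\section{Tri-valued and General Utilities: A Characterization}\label{sec:main}

We now state the main result.

\begin{theorem}\label{th:main}
Let $f$ be a symmetric rule on a rich domain $U$.
\begin{enumerate}
\item[(i)] If $f$ is weakly group-strategyproof and non-bossy, then there is a line rule $(\ell,V)$ that coincides with $f$ at every profile in which $u_i\cdot\ell\ne0$ for all $i$.
\item[(ii)] If $f$ is group-strategyproof and $U$ contains all tri-valued utility functions, then the conclusion of (i) holds, and every trade at every profile is a multiple of $\ell$.
\end{enumerate}
\end{theorem}

Proposition~\ref{pr:line} is the converse of (i). The proof has three parts. We show that two groups of identical agents can trade along only one line. We then show that this line does not depend on the groups. Finally, we reduce arbitrary profiles to profiles with two groups. Throughout the section, $f$ satisfies the hypotheses of (i).

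It is convenient to allow all tri-valued real vectors as reports. Let $W$ be the union of $U$ and the set of these vectors. For $v\in U$, put $\pi_k(v)=v$. For $v\in W\setminus U$, fix $c$ with $v+c\one\ge0$, and choose $\pi_k(v)\in U$ with positive multiples converging to $v+c\one$. Let $f_k(u)=f(\pi_k(u_1),\dots,\pi_k(u_n))$.

By Tychonoff's theorem, the sequence $(f_k)$ has a cluster point in the product topology. This cluster point agrees with $f$ on $U^n$ and is symmetric. It is also weakly group-strategyproof: a violation consists of finitely many strict inequalities involving two profiles, so it would give a violation for $f$ at some large $k$. We denote this extension by $f$ too. We will use non-bossiness only on $U^n$.

Given a partition of $N$ into groups, we consider profiles in which each group makes a common report. By symmetry, the members of a group $G$ have a common trade $t_G$. By weak group-strategyproofness, no group can raise its gain by changing its common report. If all agents make the same report, then nobody trades.

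\subsection{Two Groups}

We begin with a lemma about two players who choose a point in the plane. Identity~\eqref{eq:split} in its proof is the one behind the posted-price theorem of \citet{HaRo87}.

\begin{lemma}\label{le:plane}
Let $g:\R^2\times\R^2\to\R^2$ be bounded, with range $R$. Suppose that for all $u,u',w,w'$:
\begin{enumerate}
\item[(a)] $u\cdot g(u,w)\ge u\cdot g(u',w)$ and $w\cdot g(u,w)\ge w\cdot g(u,w')$;
\item[(b)] $g(u,-u)=0$;
\item[(c)] no $z\in R$ has both $u\cdot z>u\cdot g(u,w)$ and $w\cdot z>w\cdot g(u,w)$.
\end{enumerate}
Then $R$ is contained in a line through the origin.
\end{lemma}
\begin{proof}
Suppose not. After a linear change of coordinates, with the dual change for $u$ and $w$, we may assume $(1,0),(1,1)\in R$. For $c\le\theta$, write
\[
(q,p)=(q(c,\theta),p(c,\theta))=g\bigl((\theta,-1),(-c,1)\bigr).
\]
One can think of a buyer with value $\theta$ who pays $p$ for a quantity $q$ to a seller with cost $c$. By (a) and (b), their gains $\theta q-p$ and $p-cq$ are nonnegative. In particular $q\ge0$.

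Let $\Pi$ be the set of $\pi\in[0,1]$ such that the closure $\bar R$ contains $(q_0,\pi q_0)$ for some $q_0\ge1$. Then $0,1\in\Pi$. Condition (c) also holds for $z\in\bar R$. So for $\pi\in\Pi$ and $(c,\theta)=(\pi-\varepsilon,\pi+\varepsilon)$, one of the two nonnegative gains $\varepsilon q\pm(\pi q-p)$ is at least $\varepsilon$. Hence
\begin{equation}\label{eq:atom}
q\ge\tfrac12\quad\text{and}\quad|p-\pi q|\le\varepsilon q\qquad\text{at }(c,\theta)=(\pi-\varepsilon,\pi+\varepsilon).
\end{equation}

We first show that $\Pi$ is infinite. Take $\pi<\pi'$ in $\Pi$, and let $(c,\theta)=(\pi-\varepsilon,\pi'+\varepsilon)$. The buyer could report $\pi+\varepsilon$, and the seller could report $\pi'-\varepsilon$. By (a) and \eqref{eq:atom}, any limit point $(q_0,p_0)$ of the outcomes as $\varepsilon\to0$ satisfies
\[
\pi'q_0-p_0\ge\tfrac12(\pi'-\pi),\qquad p_0-\pi q_0\ge\tfrac12(\pi'-\pi).
\]
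So $q_0\ge1$ and $\pi<p_0/q_0<\pi'$. Thus there is a point of $\Pi$ between any two.

By (a), the buyer's gain is convex in $\theta$ with subgradient $q$, and the seller's gain is convex in $c$ with subgradient $-q$. Hence $q(c,\theta)$ does not decrease when the interval $(c,\theta)$ grows. Both gains vanish at $c=\theta$, and they add up to $(\theta-c)q$. Therefore
\begin{equation}\label{eq:split}
q(c,\theta)=\frac1{\theta-c}\int_c^\theta\bigl(q(c,s)+q(s,\theta)\bigr)\,ds\qquad(c<\theta).
\end{equation}

We claim that $q(c,\theta)\ge k/2$ whenever an interval $(c,\theta)\subseteq(-1,2)$ contains $k$ points of $\Pi$. For $k=1$ this follows from \eqref{eq:atom} and monotonicity. For $k\ge2$, fix $\pi_1<\dots<\pi_k$ in $\Pi$. Let $m$ be the infimum of $q$ over the open subintervals of $(-1,2)$ that contain them all, and suppose $m<k/2$.

Take such an interval. By induction, the integrand in \eqref{eq:split} is at least $k/2$ for all but finitely many $s\in(\pi_1,\pi_k)$. It is at least $m$ for $s<\pi_1$ and for $s>\pi_k$. So
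\[
q(c,\theta)\ge m+\tfrac13(\pi_k-\pi_1)(k/2-m)
\]
for every such interval, contrary to the definition of $m$. This proves the claim. As $\Pi$ is infinite, $q(-1,2)\ge k/2$ for every $k$, a contradiction. \qed
\end{proof}

A \emph{split} is a partition of $N$ into two nonempty sides, and we name it by either side. It is \emph{active} if someone trades at some profile in which each side makes a common report.

\begin{lemma}\label{le:split}
Let $A$ be an active split, and consider the profiles in which each side makes a common report.
\begin{enumerate}
\item[(a)] All trades lie on one line $L_A$ through the origin, and all gains are nonnegative. In particular, nobody trades if both reports are strictly positive on the same vector of $L_A$.
\item[(b)] There is a nonzero outcome $\tau$, the \emph{standard trade} of the split, that is chosen whenever it gives both sides a positive gain.
\end{enumerate}
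\end{lemma}
\begin{proof}
(a) Each side can obtain the zero trade by copying the other, so gains are nonnegative. Fix two items. For $u,w$ supported on them, let $g(u,w)$ be the total trade of $A$ in these two items when $A$ reports $u$ and the other side reports $-w$. The hypotheses of Lemma~\ref{le:plane} hold, with (c) coming from the coalition $N$. So some nonzero $\varphi$ supported on the two items is orthogonal to the range of $g$.

All gains are zero when the sides report $(\varphi,-\varphi)$ or $(-\varphi,\varphi)$. Now take an outcome $t$ at any pair of common reports from $W$. If $\varphi\cdot t_A\ne0$, then everyone prefers $t$ at one of those two profiles, which is impossible. Thus the projections of all the vectors $t_A$ to the two items are collinear. The two items were arbitrary, so the vectors $t_A$ are collinear.

(b) Let $\ell\ne0$ be a value taken by $t_A$. Suppose that the sides report $u,v$ with $u\cdot\ell>0>v\cdot\ell$, and write $t_A=\lambda\ell$. Both sides want $\lambda$ to be large, so $\lambda$ depends on neither $u$ nor $v$. It is positive, since otherwise everyone would prefer the outcome with $t_A=\ell$. \qed
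\end{proof}

\subsection{All Splits Use the Same Line}

\begin{lemma}\label{le:nested}
If $X$ and $Y$ are disjoint sides of active splits, then $L_X=L_Y$.
\end{lemma}
\begin{proof}
Suppose $L_X\ne L_Y$. Then $Z=N\setminus(X\cup Y)$ is nonempty. Let the standard trade of $X$ give $\ell$ to members of $X$ and $-\alpha\ell$ to the others. Let that of $Y$ give $\ell'$ to members of $Y$ and $-\beta\ell'$ to the others. Here $\alpha,\beta>0$. Take a dual pair $\varphi,\psi$ for $\ell,\ell'$, and let $t$ be the outcome when $X,Y,Z$ report
\[
\varepsilon\varphi-\psi,\qquad-\varphi+\varepsilon\psi,\qquad-\varphi-\psi .
\]
By Lemma~\ref{le:split}(b), $X$ can gain $\beta$ by copying $Z$. Likewise, each of $Y$ and $Z$ can gain $\alpha$ by copying the other. Trades are bounded, so for small $\varepsilon>0$,
\[
\psi\cdot t_X<0,\qquad\varphi\cdot t_Y<0,\qquad(\varphi+\psi)\cdot t_Z<0 .
\]
Exchanging the roles of $X$ and $Y$ if necessary, assume $\varphi\cdot t_Z<0$. Now let $X$ have utilities $-\delta\varphi-\psi$, and let $Y\cup Z$ have utilities $-\varphi$. Both are negative on $\ell$, so nobody trades. For small $\delta>0$ everyone prefers $t$, a contradiction. \qed
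\end{proof}

\begin{lemma}\label{le:same}
All active splits have the same line.
\end{lemma}
\begin{proof}
Suppose that $A,A'$ are active and $L_A\ne L_{A'}$. By Lemma~\ref{le:nested}, the four cells
\[
G_1=A\cap A',\quad G_2=A\setminus A',\quad G_3=A'\setminus A,\quad G_4=N\setminus(A\cup A')
\]
are nonempty. A nonempty subset of a cell is disjoint from a side of each of the two splits. By Lemma~\ref{le:nested} again, \emph{it is not a side of an active split}.

In Steps 1--4, $X$ is any side of the split $A$ or of the split $A'$, and $Y,Z$ are the two cells outside $X$. We write $(X',Y',Z')$ for a partition of $N$ with $Y'\subseteq Y$ and $Z'\subseteq Z$, and $(u,v,w)$ for the reports of its groups. If $Y'$ or $Z'$ is empty, then nobody trades. In Steps 1 and 2 both are nonempty.

\medskip\noindent\emph{Step 1. The gains of $Y'$ and $Z'$ are nonnegative. If $t_{X'}=0$, then $t_{Z'}$ is a negative multiple of $t_{Y'}$ and $u\cdot t_{Y'}=0$.}

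If $Y'$ copies $X'$, nobody trades. Comparing the two reports of $Y'$ in both directions gives $v\cdot t_{Y'}\ge0\ge u\cdot t_{Y'}$. In the same way, $w\cdot t_{Z'}\ge0\ge u\cdot t_{Z'}$. The rest follows because trades sum to zero.

\medskip\noindent\emph{Step 2. If all three groups trade, then $t_{Y'}$ and $t_{Z'}$ are positive multiples of each other and lie in $L_X$.}

An item traded by one group is traded by at least two. So there is a pair of items on which all three trades have nonzero projections. Take any such pair, and any $\varphi$ supported on it that is orthogonal to none of the three trades. Give utilities $\varphi$ to the groups $G$ with $\varphi\cdot t_G>0$, and $-\varphi$ to the others. Everyone has a positive gain from $t$, so the resulting split must be active. It is therefore the split $X'$.

Thus $\varphi\cdot t_{Y'}$ and $\varphi\cdot t_{Z'}$ have the same sign for all these $\varphi$, and the two projections are positive multiples of each other. In particular, some item is traded by all three groups. Applying the argument to every pair containing this item shows that $t_{Y'}$ and $t_{Z'}$ are positive multiples of each other.

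The split $X'$ is active, and its side $Y'\cup Z'$ is disjoint from $X$. So $L_{X'}=L_X$. If $t_{Y'}\notin L_X$, then (R2) gives a tri-valued $\varphi$ orthogonal to $L_X$ with $\varphi\cdot t_{Y'}>0$. At the profile $(-\varphi,\varphi,\varphi)$ all gains are zero and everyone prefers $t$, a contradiction.

\medskip\noindent\emph{Step 3. If $X,Y,Z$ report $u,v,w$, and $v$ and $w$ have strictly opposite signs on a vector of $L_X$, then $t_X=0$.}

The hypothesis holds for $\pi_k(v)$ and $\pi_k(w)$ when $k$ is large, so it suffices to treat $u,v,w\in U$. Suppose $t_X\ne0$. Choose $(X',Y',Z')$ with $X'$ as large as possible such that $X'$ trades at $(u',v,w)$ for some $u'\in U$. Then $Y'$ and $Z'$ are nonempty. By (R1), some member of $U$ is positive on the trade of $X'$. Since $X'$ cannot benefit from misreporting, we may choose $u'$ so that its gain is positive.

By Steps 1 and 2 and the hypothesis on signs, some agent $j\in Y'\cup Z'$ does not trade. Let $j$ report $u'$ instead. By maximality, $X'\cup\{j\}$ does not trade. So $j$ keeps her lottery while the gain of $X'$ falls to zero. This contradicts non-bossiness.

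\medskip\noindent\emph{Step 4. Let $X,Y,Z$ report $u,v,w$. Suppose that the standard trade $\tau$ of the split $X$ gives all three groups positive gains, and that no $z$ with $u\cdot z=0$ has $v\cdot z>0>w\cdot z$. Then $t_X=\lambda\tau_X$ for some $\lambda\ge1$.}

Each of $Y$ and $Z$ can obtain $\tau$ by copying the other. So $v\cdot t_Y\ge v\cdot\tau_Y>0$ and $w\cdot t_Z\ge w\cdot\tau_Z>0$. If $t_X=0$, then by Step 1 the vector $z=t_Y$ contradicts the hypothesis. So all three groups trade. By Step 2, $t_Y$ and $t_Z$ are multiples of $\tau_Y=\tau_Z$, and both factors are at least $1$. The claim follows because trades sum to zero.

\medskip\noindent\emph{Step 5. A manipulation.}

Let the standard trade of $A$ give $\ell$ to members of $A$ and $-\alpha\ell$ to the others. Let that of $A'$ give $\ell'$ to members of $A'$ and $-\beta\ell'$ to the others. Take a dual pair $\varphi,\psi$ for $\ell,\ell'$. For $0<\varepsilon<1$, let $t$ be the outcome when $G_1,\dots,G_4$ report
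\[
v_1=\varepsilon\varphi+\psi,\quad v_2=\varepsilon\varphi-\psi,\quad v_3=-\varepsilon\varphi+\psi,\quad v_4=-\varphi-\varepsilon\psi .
\]
Every cell has a positive gain from both standard trades. We apply Step 4 three times.
\begin{itemize}
\item If $G_1$ copies $G_3$, then Step 4 applies with $X=A'$, because $v_2=-v_3$. So $v_1\cdot t_{G_1}\ge1$.
\item If $G_4$ copies $G_3$, then it applies with $X=N\setminus A$ for the same reason. So $v_4\cdot t_{G_4}\ge\alpha$.
\item If $G_2$ copies $G_4$, then it applies with $X=N\setminus A'$. Indeed, $v_4\cdot z=0$ implies $v_1\cdot z=(1-\varepsilon^2)\psi\cdot z$ and $v_3\cdot z=(1+\varepsilon^2)\psi\cdot z$. So $v_2\cdot t_{G_2}\ge\beta$.
\end{itemize}
Trades are bounded. Hence for small $\varepsilon$, with $w=-\varphi+\varepsilon\psi$, we have
\begin{equation}\label{eq:win}
v_3\cdot t_{G_1}>0,\qquad-\psi\cdot t_{G_2}>0,\qquad w\cdot t_{G_4}>0 .
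\end{equation}

Now let the true utilities be $v_3$ for $G_1\cup G_3$, $-\psi$ for $G_2$, and $w$ for $G_4$. The last two have opposite signs on $\ell'$. By Step 3, $G_1\cup G_3$ does not trade. By Step 1, the trade $z$ of $G_2$ has $v_3\cdot z=0$, so
\[
-\psi\cdot z=-\varepsilon\,\varphi\cdot z,\qquad w\cdot z=-(1-\varepsilon^2)\,\varphi\cdot z .
\]
The trade of $G_4$ is a negative multiple of $z$, and both gains are nonnegative. So both gains are zero. By \eqref{eq:win}, all members of $G_1\cup G_2\cup G_4$ benefit from reporting $v_1,v_2,v_4$, a contradiction. \qed
\end{proof}

\subsection{Arbitrary Profiles}

Let $L$ be the common line of the active splits. If no split is active, let $L$ be any line through the origin in $H$. Let $\ell$ span $L$, with $\|\ell\|_1=2$. From now on all reports are in $U$.

The \emph{sign} of a report $v$, and of an agent making it, is the sign of $v\cdot\ell$. A profile is \emph{decided} if no sign is zero. An agent is \emph{on the line} if her trade is in $L$, and \emph{off the line} otherwise. An agent on the line gains at most $|u_i\cdot\ell|$. By (R2) and (R1), we have the following.
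\begin{enumerate}
\item[(R3)] For each $z\in H\setminus L$ and $s\in\{+,-\}$, some $v\in U$ of sign $s$ has $v\cdot z>|v\cdot\ell|$.
\end{enumerate}
Strategyproofness, applied in both directions, gives one more fact.
\begin{enumerate}
\item[(R4)] If an agent switches between two reports of the same nonzero sign and is on the line at both, then her lottery does not change.
\end{enumerate}

\begin{lemma}\label{le:all}
At every decided profile, all agents are on the line.
\end{lemma}
\begin{proof}
Suppose not, and let $r$ be the least number of distinct reports in a counterexample. By Lemma~\ref{le:same}, $r\ge3$. Call a profile \emph{admissible} if it is decided and has at most $r$ distinct reports. A \emph{class} is the set of all agents who make a given report.

\medskip\noindent\emph{Step 1. At a decided profile with fewer than $r$ distinct reports, all of the same sign, nobody trades.}

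Let the agents copy agent $1$ one at a time. By the minimality of $r$, everyone is on the line throughout. At each move, the mover keeps her lottery by (R4). The others keep their utilities by non-bossiness. Their signs are nonzero, so they also keep their lotteries. At the end nobody trades.

\medskip\noindent\emph{Step 2. Suppose that some agent of sign $s$ is off the line at an admissible profile. Then there is an admissible profile with the same signs at which all agents of sign $s$ are off the line.}

Among the admissible profiles with these signs, choose one with a largest possible class $G$ that has sign $s$ and is off the line. By (R3), choose $v$ of sign $s$ with $v\cdot t_G>|v\cdot\ell|$. Replace the report of $G$ by $v$. The new profile is admissible. Since $G$ could return to its old report, its gain exceeds $|v\cdot\ell|$.

Suppose that an agent $j$ of sign $s$ is on the line at the new profile. Then $j\notin G$. Let $j$ report $v$ as well. The profile remains admissible, so $G\cup\{j\}$ is on the line by maximality. By (R4), $j$ keeps her lottery. But the gain of $G$ has fallen to at most $|v\cdot\ell|$, contrary to non-bossiness.

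\medskip\noindent\emph{Step 3. There is an admissible profile at which every agent is off the line.}

Apply Step 2 to a minimal counterexample, with $s$ the sign of an agent off the line. In the resulting profile, use (R3) to give each class $G$ of sign $s$ a report $v_G$ of the opposite sign with $v_G\cdot t_G>|v_G\cdot\ell|$. The new profile is admissible, and all its signs are equal. At least one of these agents is still off the line, since otherwise they would all benefit from returning to their old reports. Apply Step 2 again.

\medskip\noindent\emph{Step 4. Merging two classes.}

Let $t$ be the outcome from Step 3. By minimality its profile has exactly $r\ge3$ classes, and all of them trade. We construct a tri-valued $\varphi$ with $\varphi\cdot\ell\ne0$ and with $\varphi\cdot t_G\ne0$ for at least three classes $G$.

Take an item $o_b$ that someone trades. If $\ell_b\ne0$, let $\varphi_0=e_b$. If every traded item has coordinate zero in $\ell$, let $\varphi_0=e_a+e_b$, where $\ell_a\ne0$. One of these cases applies for a suitable choice of $b$. In both, $\varphi_0\cdot\ell\ne0$, and $\varphi_0\cdot t_G$ is the $b$th coordinate of $t_G$. At least two classes trade $o_b$. If three do, let $\varphi=\varphi_0$. Otherwise a third class trades an item $o_c$ outside the support of $\varphi_0$, and we let $\varphi=\varphi_0+\eta e_c$ for a small $\eta>0$.

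Replacing $\varphi$ by $-\varphi$ if necessary, two classes have $\varphi\cdot t_G>0$. By (R1), some $v\in U$ with a nonzero sign $s$ is positive on both of their trades. Give both classes the utilities $v$. By (R3), give every other class utilities of sign $s$ that are positive on its trade. This profile has fewer than $r$ distinct reports, so nobody trades by Step 1. Everyone prefers $t$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
(i) Consider a decided profile, and let one agent switch to another report of the same sign. By Lemma~\ref{le:all}, (R4) and non-bossiness, the outcome does not change. So the outcome depends only on the set $A$ of agents of positive sign, and we may assume that agents of equal sign make equal reports. If $A$ is $\emptyset$ or $N$, nobody trades. Otherwise the members of $A$ get a common multiple of $\ell$, which is nonnegative by Lemma~\ref{le:split}(a). The others share the balance equally. This is a line rule.

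(ii) Part (i) applies by Proposition~\ref{pr:implies}. Suppose that some outcome $t$ has $t_j\notin L$. By (R2), take a tri-valued $\varphi$ with $\varphi\cdot\ell=0$ and $\varphi\cdot t_j>0$. For a large constant $c$, give utilities $c\one+\varphi$ to the agents with $\varphi\cdot t_i>0$, and $c\one-\varphi$ to the others. This profile has two distinct reports, so all trades lie in $L$ and all gains are zero. Moving to $t$ harms nobody and benefits $j$, contrary to group-strategyproofness. \qed
\end{proof}

The proof never uses that the numbers of agents and items are equal. Theorem~\ref{th:main} therefore also holds for $m\ge3$ kinds of items whose supplies sum to $n$, with $\one/n$ replaced by the supply per agent. In particular, large markets do not admit any further rules.

\section{The Price of Group-Strategyproofness}

The \emph{loss} of a rule is the infimum of the numbers $\gamma\ge1$ with the following property: at no profile is there an assignment $y$ with $u_i\cdot y_i>\gamma\,u_i\cdot x_i$ for all $i$, where $x$ is the rule's outcome. A Pareto optimal rule has loss $1$. The uniform rule has loss at most $n$.

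\begin{theorem}\label{th:price}
On every rich domain, the least loss of a symmetric group-strategyproof rule is exactly $n/2$. The same holds for symmetric, weakly group-strategyproof and non-bossy rules. Under bi-valued utilities, the least loss is $1$.
\end{theorem}
\begin{proof}
The last assertion follows from Theorem~\ref{th:bi}.

For the lower bound, take $\ell$ from Theorem~\ref{th:main}(i), and let $a$ maximize $|\ell_a|$. Given $\gamma<n/2$, choose $\lambda>1$ with $\gamma(1+\lambda)<n$. Let $u_i=e_i+\lambda e_a$. These vectors are tri-valued, and every $u_i\cdot\ell$ has the sign of $\ell_a$. So the line rule returns the uniform lottery, which gives each agent utility $(1+\lambda)/n$. Giving $o_i$ to each agent $i$ yields utility at least $1$ for everyone. The relevant inequalities are strict and invariant under scaling. By richness, they also hold at a profile in $U^n$.

For the upper bound, we use the two-item rule and Propositions~\ref{pr:implies} and~\ref{pr:two}. Let $x$ be its outcome, and suppose $u_i\cdot y_i>\frac n2\,u_i\cdot x_i$ for all $i$. Gains are nonnegative, so $\sum_k u_{ik}(y_{ik}-\frac12)>0$. Hence each agent $i$ has an item $o_j$ with $y_{ij}>\frac12$, and
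\[
u_{ij}\bigl(y_{ij}-\tfrac12\bigr)>\sum_{k\ne j}u_{ik}\bigl(\tfrac12-y_{ik}\bigr)\ge\bigl(y_{ij}-\tfrac12\bigr)\sum_{k\ne j}u_{ik}.
\]
So $o_j$ is her unique favourite item. Since $y$ is doubly stochastic, these items are distinct. In particular, one agent has favourite $o_1$ and lies in $P$, and another has favourite $o_2$ and lies in $M$. One of $P$ and $M$ has at most $n/2$ members, and the corresponding agent gets her favourite item with probability $2/n$. Her utility cannot rise by a factor greater than $n/2$, a contradiction. \qed
\end{proof}

The two-item rule improves on the uniform rule only by singling out two items. A rule is \emph{neutral} if its domain is closed under relabelling the items, and relabelling them in the reports relabels them in the outcome.

\begin{corollary}
On a rich domain, a neutral, symmetric, weakly group-strategyproof and non-bossy rule returns the uniform lottery whenever no agent is indifferent between all items. If the domain contains all tri-valued utility functions, then the only neutral, symmetric and group-strategyproof rule is the uniform rule.
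\end{corollary}
\begin{proof}
Suppose that some split is active. By Lemma~\ref{le:split}(b) and (R1), the trades at profiles in $U^n$ with two distinct reports span $L$. So $L$ is invariant under all permutations of the items. Take $a,b$ with $\ell_a\ne\ell_b$. Swapping these items must send $\ell$ to $-\ell$, so $L$ is spanned by $e_a-e_b$. This line is not invariant when $n\ge3$.

Hence no split is active, and the proof of Theorem~\ref{th:main} applies to every nonzero $\ell\in H$, with $V=0$. A profile of nonconstant utility functions is decided for some $\ell$, which gives the first assertion. The second follows by applying part (ii) with two independent directions. \qed
\end{proof}

\begin{corollary}
Let $f$ be a symmetric, weakly group-strategyproof and non-bossy rule on the strict domain whose outcome depends only on the agents' rankings. Then there are two fixed items such that every agent always gets every other item with probability $1/n$.
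\end{corollary}
\begin{proof}
Every profile of rankings is represented by a decided profile. So there is nothing to prove if $V=0$. Otherwise take $A$ with $V(A)>0$. At a profile with positive set $A$, the lottery of a member of $A$ changes when her sign changes. Hence reports with the same ranking cannot have opposite signs. It follows that the hyperplane $\ell^\perp$ contains no vector with distinct entries. It is therefore one of the hyperplanes $\{v:v_a=v_b\}$, and $\ell$ is a multiple of $e_a-e_b$. \qed
\end{proof}

\section{The Role of Each Assumption}

None of the assumptions in Theorem~\ref{th:main}(i) can simply be dropped. For richness, this follows from Theorem~\ref{th:bi}. Serial dictatorship with fixed tie-breaking satisfies all the axioms except symmetry. On the strict domain, random serial dictatorship is symmetric, strategyproof and non-bossy \citep{Bade16}, so individual strategyproofness is not enough. The next example deals with non-bossiness.

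\begin{example}
As a function of $u_3,\dots,u_n$, choose a nonzero $d\in H$ that is orthogonal to these $n-2$ reports and has entries in $[-1/n,1/n]$. If $u_1\cdot d>0>u_2\cdot d$, then agents $1$ and $2$ get the trades $d$ and $-d$. All other trades are zero.

Nobody trades if agent $1$ or $2$ shares her report with another agent, so the rule is symmetric. Agents $3,\dots,n$ can never benefit from a manipulation. Given $d$, agents $1$ and $2$ can change the outcome only through a misreport by an agent who does not benefit from it. So the rule is weakly group-strategyproof. But for any $\ell$ with $u_3\cdot\ell\ne0$, the vector $d$ is not a multiple of $\ell$. By (R3), it is traded at some decided profile.
\end{example}

\section{Conclusions}

Under bi-valued utilities, symmetry and group-strategyproofness are compatible with Pareto optimality. Once agents may report arbitrary tri-valued utilities, the same two axioms confine all trade to one fixed line, and the best worst-case guarantee is within a factor of two of that of the uniform lottery.

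Several questions remain open. Our manipulations use large coalitions, and we do not know whether immunity to pairs already forces a line rule. We also use a continuum of tri-valued functions, so the theorem does not cover domains in which all agents use one fixed set of three values. Finally, it would be interesting to know whether a bossy, symmetric and weakly group-strategyproof rule can have loss $o(n)$.

\begin{thebibliography}{15}

\bibitem[Aziz and Brown(2020)]{AzBr20}
H.~Aziz and E.~Brown.
\newblock Random assignment under bi-valued utilities: Analyzing Hylland-Zeckhauser, Nash-bargaining, and other rules.
\newblock arXiv:2006.15747, 2020.

\bibitem[Bade(2016)]{Bade16}
S.~Bade.
\newblock Fairness and group-strategyproofness clash in assignment problems.
\newblock \emph{Journal of Economic Theory}, 165:257--262, 2016.

\bibitem[Barber\`a and Jackson(1995)]{BaJa95}
S.~Barber\`a and M.~O. Jackson.
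\newblock Strategy-proof exchange.
\newblock \emph{Econometrica}, 63(1):51--87, 1995.

\bibitem[Basteck and Ehlers(2023)]{BaEh23}
C.~Basteck and L.~Ehlers.
\newblock Strategy-proof and envy-free random assignment.
\newblock \emph{Journal of Economic Theory}, 209, 2023.

\bibitem[Bogomolnaia and Moulin(2004)]{BoMo04}
A.~Bogomolnaia and H.~Moulin.
\newblock Random matching under dichotomous preferences.
\newblock \emph{Econometrica}, 72(1):257--279, 2004.

\bibitem[Ehlers(2002)]{Ehle02}
L.~Ehlers.
\newblock Coalitional strategy-proof house allocation.
\newblock \emph{Journal of Economic Theory}, 105(2):298--317, 2002.

\bibitem[Hagerty and Rogerson(1987)]{HaRo87}
K.~M. Hagerty and W.~P. Rogerson.
\newblock Robust trading mechanisms.
\newblock \emph{Journal of Economic Theory}, 42(1):94--107, 1987.

\bibitem[Hylland and Zeckhauser(1979)]{HyZe79}
A.~Hylland and R.~Zeckhauser.
\newblock The efficient allocation of individuals to positions.
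\newblock \emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem[Katta and Sethuraman(2006)]{KaSe06}
A.-K. Katta and J.~Sethuraman.
\newblock A solution to the random assignment problem on the full preference domain.
\newblock \emph{Journal of Economic Theory}, 131(1):231--250, 2006.

\bibitem[Panageas et~al.(2026)]{PSTV26}
I.~Panageas, A.~Shein, S.~Taherijam, and V.~V. Vazirani.
\newblock Exploring the tractability frontier of Hylland-Zeckhauser models.
\newblock arXiv:2610.35848, 2026.

\bibitem[Satterthwaite and Sonnenschein(1981)]{SaSo81}
M.~A. Satterthwaite and H.~Sonnenschein.
\newblock Strategy-proof allocation mechanisms at differentiable points.
\newblock \emph{Review of Economic Studies}, 48(4):587--597, 1981.

\bibitem[Sprumont(1991)]{Spru91}
Y.~Sprumont.
\newblock The division problem with single-peaked preferences: A characterization of the uniform allocation rule.
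\newblock \emph{Econometrica}, 59(2):509--519, 1991.

\bibitem[Vazirani and Yannakakis(2020)]{VaYa20}
V.~V. Vazirani and M.~Yannakakis.
\newblock Computational complexity of the Hylland-Zeckhauser scheme for one-sided matching markets.
\newblock arXiv:2004.01348, 2020.

\bibitem[Zhang(2019)]{Zhan19}
J.~Zhang.
\newblock Efficient and fair assignment mechanisms are strongly group manipulable.
\newblock \emph{Journal of Economic Theory}, 180:167--177, 2019.

\bibitem[Zhou(1990)]{Zhou90}
L.~Zhou.
\newblock On a conjecture by Gale about one-sided matching problems.
\newblock \emph{Journal of Economic Theory}, 52(1):123--135, 1990.

\end{thebibliography}
\end{document}
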